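\documentclass[a4paper,DIV=14,abstract=true,numbers=noenddot]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Data-driven approximation of Koopman operators and generators: An elementary proof of the order of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
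\maketitle

\begin{abstract}
Koopman operators and their generators are commonly estimated from samples by \emph{extended dynamic mode decomposition} (EDMD) and its variant for generators (gEDMD). Llamazares-Elias, Llamazares-Elias, Latz, and Klus determined an explicit number of samples that guarantees a prescribed accuracy for such methods. We give a short proof of their theorem, with the same constants and the same range of parameters. The error is read off from a single sample covariance matrix, and the concentration of this matrix follows from the scalar differential inequality $\varphi''\leq\varphi'$. No result from random matrix theory is assumed, and no inverse matrix is expanded. The argument also improves the error bound by the square root of the condition number of the Gram matrix.
\end{abstract}

\section{Introduction}

A nonlinear dynamical system can be studied through linear operators acting on its observables, such as the Koopman operator or its generator. Methods like EDMD \cite{WKR} and gEDMD \cite{gEDMD} replace such an operator $\Aa$ by an estimate $\wh{\Aa}_{NM}$ built from $N$ observables and $M$ sample points. It is then natural to ask how large $N$ and $M$ have to be.

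Convergence of EDMD was established in \cite{KM}, and finite-data estimates can be found in \cite{Nuske,ZZ,Philipp}. More recently, least-squares theory was used in \cite{Fassler} to obtain, among other results, mean-square bounds in the Frobenius norm for orthonormal dictionaries. Our subject is the main theorem of Llamazares-Elias et al.\ \cite[Theorem~5.7, ``Order of convergence'']{LLLK}. It bounds the error in the operator norm with high probability, for a general linear operator and a bounded dictionary that need not be orthonormal.

The proof in \cite{LLLK} starts from the matrix Bernstein inequality, which is quoted and whose standard proof rests on Lieb's concavity theorem \cite{Tropp}. This inequality is specialised to cross-covariances and applied separately to two empirical matrices. One of them is inverted by a Neumann series, the error of the product is expanded into three terms, and a final lemma converts the matrix norm into an operator norm. We replace all of these steps. Our contributions are the following:
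\begin{enumerate}\setlength{\itemsep}{0ex}
\item \textbf{One matrix:} We stack an orthonormalised dictionary on its projection residual. The covariance of this vector controls the whole error through an exact identity.\label{c1}
\item \textbf{Elementary concentration:} We prove the required concentration inequality by one-variable calculus, without Lieb's theorem, the Golden--Thompson inequality, or Hermitian dilations.\label{c2}
\item \textbf{The full statement:} We recover both assertions of the theorem with the original sample size. The first gains a factor $\sqrt{\kappa(\bm G_N)}$, and the second holds under a weaker hypothesis.\label{c3}
\end{enumerate}

Section~\ref{framework} fixes the setting. Contribution~\ref{c1} is the content of Section~\ref{residual}, Contribution~\ref{c2} of Appendix~\ref{concentration}, and Contribution~\ref{c3} of Section~\ref{joint}. Several ideas are borrowed. Expressing a least-squares error through the projection residual, and estimating its second moment, follows \cite{CDL}. Controlling basis and residual together comes from the analysis of sketched regression, see \cite{Sarlos} and especially \cite[Lemma~1 and Theorem~3]{CNW}, the closest precedent for Section~\ref{residual}. The inequalities in Appendix~\ref{concentration} are of the known matrix Chernoff type \cite{AW,Tropp}, and another way of avoiding Lieb's theorem is given in \cite{Mackey}. Our derivation combines Lindeberg's replacement scheme with a standard Hessian bound \cite{Nesterov}. The comparison of Hessian and gradient in positive semidefinite directions is familiar from matrix multiplicative weights, see \cite[Proposition~1]{CDST}.

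\section{A framework for data-driven approximation}\label{framework}

In this section, we recall the setting of \cite{LLLK}, keeping its notation where possible.

\subsection{Notation}

Let $(\mathbb X,\mu)$ be a probability space and $\Ff:=L^2(\mathbb X\to\C,\mu)$. We consider a linear operator $\Aa\colon\Dd\subset\Ff\to\Ff$ and equip $\Dd$ with the inner product whose norm is $\norm{f}_\Dd^2:=\norm{f}_\Ff^2+\norm{\Aa f}_\Ff^2$. The norm of $\Aa$ as a map from $\Dd$ to $\Ff$ is denoted by $\norm{\Aa}$.

We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}$ for the spectral norm of a matrix, $\dagger$ for the conjugate transpose, and $\preccurlyeq$ for the semidefinite order. Operators act on vectors of functions componentwise. For a matrix-valued function $h$ and points $\bm x_1,\dots,\bm x_M\in\mathbb X$, we abbreviate
\[
\mu[h]:=\int h\,\mathrm d\mu,\qquad \wh\mu_M[h]:=\frac1M\sum_{m=1}^M h(\bm x_m).
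\]

\subsection{Mathematical framework}

The \emph{dictionary} is a column vector $\Psi=(\psi_1,\dots,\psi_N)^\top$ of elements of $\Dd$. Its span is $\Ff_N$, and $\Pp_{\Ff_N}$ and $\Pp_{\Dd_N}$ are the orthogonal projections onto $\Ff_N$ in $\Ff$ and in $\Dd$, respectively.

\begin{assumption}\label{assumption}
The dictionary and the data have these properties:
\begin{enumerate}[label=(\alph*)]\setlength{\itemsep}{0ex}
\item $\psi_1,\dots,\psi_N$ are linearly independent in $\Ff$.
\item $\bm x_1,\dots,\bm x_M$ are independent with law $\mu$.
\item $\abs{\Psi}^2\leq\gamma_N$ and $\abs{\Aa\Psi}^2\leq\gamma_N$ almost everywhere, for some constant $\gamma_N$.
\end{enumerate}
\end{assumption}

These conditions are contained in \cite[Assumptions~1 and~5]{LLLK}. We do not need the almost everywhere continuity that is also imposed there: we fix measurable representatives, and almost surely the data do not depend on this choice. Define
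\begin{gather*}
\bm G_N:=\mu[\Psi\Psi^\dagger],\qquad \bm C_N:=\mu[(\Aa\Psi)\Psi^\dagger],\qquad \bm T_N:=\mu[(\Aa\Psi)(\Aa\Psi)^\dagger],\\
\wh{\bm G}_{NM}:=\wh\mu_M[\Psi\Psi^\dagger],\qquad \wh{\bm C}_{NM}:=\wh\mu_M[(\Aa\Psi)\Psi^\dagger].
\end{gather*}
The Gram matrix $\bm G_N$ is positive definite, with condition number $\kappa(\bm G_N):=\norm{\bm G_N}\norm{\bm G_N^{-1}}\geq1$. The \emph{Galerkin projection} and the \emph{data-driven operator} are the linear maps on $\Ff_N$ determined by
\[
\Aa_N:=\Pp_{\Ff_N}\Aa|_{\Ff_N},\qquad \wh\Aa_{NM}\Psi:=\wh{\bm C}_{NM}\wh{\bm G}_{NM}^+\Psi,
\]
where $+$ denotes the pseudoinverse. We measure their difference in the operator norm of $(\Ff_N,\norm{\cdot}_\Ff)$. This dominates the norm obtained by using $\norm{\cdot}_\Dd$ on the domain.

\section{The approximation error as a projection residual}\label{residual}

This section is deterministic. We will use the three constants
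\[
\beta:=\gamma_N\norm{\bm G_N^{-1}},\qquad
\sigma:=\max\{\norm{\bm G_N},\norm{\bm T_N}\}\norm{\bm G_N^{-1}}\geq1,\qquad
\tau:=1+\norm{\bm C_N}\norm{\bm G_N^{-1}}\geq 1.
\]
The entries of $\bm u:=\bm G_N^{-1/2}\Psi$ form an orthonormal basis of $\Ff_N$, which is needed only for the analysis. We have $\Aa_N\bm u=\bm B\bm u$ with $\bm B:=\mu[(\Aa\bm u)\bm u^\dagger]=\bm G_N^{-1/2}\bm C_N\bm G_N^{-1/2}$. Let us stack this basis on its scaled residual:
\[
\bm r:=\frac{\Aa\bm u-\bm B\bm u}{\tau},\qquad \bm z:=\begin{bmatrix}\bm u\\ \bm r\end{bmatrix}.
\]

\begin{lemma}[Size of the stacked vector]\label{size}
Under Assumption~\ref{assumption}, we have $\abs{\bm u}^2\leq\beta$ and $\abs{\bm z}^2\leq2\beta$ almost everywhere, and
\[
\mu[\bm z\bm z^\dagger]=\begin{bmatrix}\bm I&\bm 0\\ \bm 0&\mu[\bm r\bm r^\dagger]\end{bmatrix}\preccurlyeq\sigma\bm I.
\]
\end{lemma}

\begin{proof}
Both $\abs{\bm u}^2$ and $\abs{\Aa\bm u}^2$ are at most $\beta$, and so is $\abs{\bm r}^2$ because $1+\norm{\bm B}\leq\tau$. The definition of $\bm B$ gives $\mu[\bm r\bm u^\dagger]=\bm 0$ and $\tau^2\mu[\bm r\bm r^\dagger]=\bm G_N^{-1/2}\bm T_N\bm G_N^{-1/2}-\bm B\bm B^\dagger\preccurlyeq\sigma\bm I$. The claim follows since $\sigma,\tau\geq1$.
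\end{proof}

The first block column of the sample covariance $\wh\mu_M[\bm z\bm z^\dagger]$ consists of
\[
\bm H:=\wh\mu_M[\bm u\bm u^\dagger],\qquad \bm R:=\wh\mu_M[\bm r\bm u^\dagger].
\]
These two blocks determine the error.

\begin{lemma}[Error estimate from one covariance]\label{deterministic}
Whenever $\bm H$ is invertible,
\begin{equation}\label{identity}
(\wh\Aa_{NM}-\Aa_N)\bm u=\tau\bm R\bm H^{-1}\bm u.
\end{equation}
If $\norm{\wh\mu_M[\bm z\bm z^\dagger]-\mu[\bm z\bm z^\dagger]}\leq t/\sqrt2$ for some $t\in(0,1)$, then $\bm H$ is invertible and $\norm{\wh\Aa_{NM}-\Aa_N}\leq\tau t$.
\end{lemma}

\begin{proof}
If $\bm H=\bm G_N^{-1/2}\wh{\bm G}_{NM}\bm G_N^{-1/2}$ is invertible, then so is $\wh{\bm G}_{NM}$, and
\[
\wh\Aa_{NM}\bm u=\bm G_N^{-1/2}\wh{\bm C}_{NM}\wh{\bm G}_{NM}^{-1}\bm G_N^{1/2}\bm u
=\wh\mu_M[(\Aa\bm u)\bm u^\dagger]\bm H^{-1}\bm u=(\bm B\bm H+\tau\bm R)\bm H^{-1}\bm u.
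\]
This is \eqref{identity}. Next, let $\bm a\in\C^N$. The difference of the two covariances maps $(\bm a,\bm 0)$ to $(\bm H\bm a-\bm a,\bm R\bm a)$, so the Cauchy--Schwarz inequality gives
\[
\abs{\bm H\bm a-\bm a}+\abs{\bm R\bm a}\leq t\abs{\bm a}.
\]
As $t<1$, the matrix $\bm H$ is invertible and $\abs{\bm R\bm a}\leq t(\abs{\bm a}-\abs{\bm H\bm a-\bm a})\leq t\abs{\bm H\bm a}$. Hence $\norm{\bm R\bm H^{-1}}\leq t$. Since $\bm u$ is orthonormal, the bound now follows from \eqref{identity}.
\end{proof}

\section{Order of convergence in data and dictionary}\label{joint}

We now combine Lemma~\ref{deterministic} with the concentration inequality proved in Corollary~\ref{covariance}. To describe how well the dictionary resolves an observable $f\in\Dd$, set
\[
e_N(f):=\norm{\Aa f-\Pp_{\Ff_N}\Aa f}_\Ff+\norm{\Aa}\,\norm{f-\Pp_{\Dd_N}f}_\Dd .
\]
In \cite[Theorem~5.7]{LLLK}, it is assumed that $\norm{\phi-\Pp_{\Ff_N}\phi}_\Ff=\mathcal O(N^{-\alpha})$ for every $\phi\in\Ff$, and that either $f\in\bigcup_N\Ff_N$ or $\norm{f-\Pp_{\Dd_N}f}_\Dd=\mathcal O(N^{-\alpha})$. In both cases $e_N(f)=\mathcal O(N^{-\alpha})$, so that theorem is contained in the following one.

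\begin{theorem}[Order of convergence]\label{main}
Suppose that Assumption~\ref{assumption} holds and put $\rho_N:=\sqrt{\kappa(\bm G_N)}\,(1+\norm{\bm C_N}\norm{\bm G_N^{-1}})$. Given $p\in(0,1)$ and $\varepsilon\in(0,\rho_N)$, set $\delta_N:=\varepsilon/(2\rho_N\norm{\bm G_N^{-1}})$. If
\begin{equation}\label{M}
M>\big(3\max\{\norm{\bm G_N},\norm{\bm T_N}\}+2\delta_N\big)\frac{2\gamma_N}{3\delta_N^2}\log\Big(\frac{4N}{1-p}\Big),
\end{equation}
then, with probability at least $p$,
\begin{equation}\label{first}
\norm{\wh\Aa_{NM}-\Aa_N}\leq\frac{\varepsilon}{\sqrt{\kappa(\bm G_N)}}\leq\varepsilon.
\end{equation}
Suppose in addition that Assumption~\ref{assumption} holds for every $N$ and that $f\in\Dd$ satisfies $e_N(f)=\mathcal O(N^{-\alpha})$ with $\alpha>0$. Then one can choose $N=\mathcal O(\varepsilon^{-1/\alpha})$ so that, for every $M$ as in \eqref{M},
\begin{equation}\label{second}
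\Prob\Big[\norm{\wh\Aa_{NM}\Pp_{\Dd_N}f-\Aa f}_\Ff\leq\norm{\Aa}\norm{f}_\Dd\,\varepsilon\Big]\geq p.
\end{equation}
\end{theorem}

\begin{proof}
Let $t:=\varepsilon/\rho_N\in(0,1)$. Substituting $\delta_N=t/(2\norm{\bm G_N^{-1}})$ turns \eqref{M} into
\begin{equation}\label{M2}
M>\frac{8\beta(\sigma+t/3)}{t^2}\log\Big(\frac{4N}{1-p}\Big).
\end{equation}
By Lemma~\ref{size}, Corollary~\ref{covariance} applies to the vectors $\bm z(\bm x_m)$ with $d=2N$, $b=2\beta$, and $\eta=t/\sqrt2$. It yields
\begin{equation}\label{tail}
\Prob\Big[\norm{\wh\mu_M[\bm z\bm z^\dagger]-\mu[\bm z\bm z^\dagger]}\geq \frac t{\sqrt2}\Big]\leq4N\exp\Big(-\frac{Mt^2}{8\beta(\sigma+t/3)}\Big)\leq1-p.
\end{equation}
Outside this event, Lemma~\ref{deterministic} bounds the error by $\tau t=\varepsilon/\sqrt{\kappa(\bm G_N)}$. This proves \eqref{first}.

For the second assertion, write $f_N:=\Pp_{\Dd_N}f$ and $g:=(\mathrm{Id}-\Pp_{\Ff_N})\Aa f_N$. Splitting $\Aa f_N=\Aa f+\Aa(f_N-f)$ and using that orthogonal projections are contractions, we find
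\begin{equation}\label{bias}
\norm{\Aa_Nf_N-\Aa f}_\Ff\leq e_N(f),\qquad \norm{g}_\Ff\leq e_N(f).
\end{equation}
Since $\norm{f_N}_\Ff\leq\norm{f}_\Dd$, the bound \eqref{first} therefore implies, for all $f\in\Dd$ at once,
\[
\norm{\wh\Aa_{NM}f_N-\Aa f}_\Ff\leq\varepsilon\norm{f}_\Dd+e_N(f).
\]
For $N=\lceil\varepsilon^{-1/\alpha}\rceil$, this is \eqref{second} up to a constant factor, which is the form reached by the proof in \cite{LLLK}.

To remove that factor, write $f_N=\bm c^\top\bm u$, so that $g=\tau\bm c^\top\bm r$. If $\bm H$ is invertible, \eqref{identity} gives
\[
(\wh\Aa_{NM}-\Aa_N)f_N=\bm w\bm H^{-1}\bm u,\qquad \bm w:=\wh\mu_M[g\bm u^\dagger].
\]
The row vector $\bm w$ is an average of independent centred terms. By \eqref{M2} and \eqref{bias},
\[
\E\abs{\bm w}^2=\frac{\mu[\abs{g}^2\abs{\bm u}^2]}{M}\leq\frac{\beta\,e_N(f)^2}{M}\leq\frac{t^2e_N(f)^2}{8}.
\]
By Markov's inequality, $\abs{\bm w}\leq t\,e_N(f)/(2\sqrt{1-p})$ outside an event of probability at most $(1-p)/2$. Using $\bm u$ in place of $\bm z$ in \eqref{tail} halves the dimension. Hence, outside another event of probability at most $(1-p)/2$, we have $\norm{\bm H-\bm I}<1/\sqrt2$ and thus $\norm{\bm H^{-1}}\leq4$. Together with \eqref{bias}, this shows that, with probability at least $p$,
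\begin{equation}\label{quasi}
\norm{\wh\Aa_{NM}f_N-\Aa f}_\Ff\leq\Big(1+\frac{2t}{\sqrt{1-p}}\Big)e_N(f).
\end{equation}
If $\Aa=0$ or $f=0$, then $e_N(f)=0$. Otherwise, as $t<1$, the right-hand side is at most $\norm{\Aa}\norm{f}_\Dd\,\varepsilon$ as soon as $N\geq c\,\varepsilon^{-1/\alpha}$, for a constant $c$ that does not depend on $\varepsilon$. This proves \eqref{second}.
\end{proof}

Since $t\leq\varepsilon$, the bracket in \eqref{quasi} is at most $3$ once $\varepsilon\leq\sqrt{1-p}$. In that range, $c$ does not depend on $p$ either.

\begin{observation}[Sample size]
For $\varepsilon<\tau$, we may take $t=\varepsilon/\tau$ in \eqref{M2} and \eqref{tail}. Hence $\norm{\wh\Aa_{NM}-\Aa_N}\leq\varepsilon$ holds with probability at least $p$ already for
\[
M=\mathcal O\Big(\gamma_N\max\{\norm{\bm G_N},\norm{\bm T_N}\}\norm{\bm G_N^{-1}}^2\big(1+\norm{\bm C_N}\norm{\bm G_N^{-1}}\big)^2\log\Big(\frac{4N}{1-p}\Big)\varepsilon^{-2}\Big).
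\]
This is smaller than \eqref{M} by a factor of order $\kappa(\bm G_N)$.
\end{observation}

\begin{observation}[The approximation hypothesis]
It matters that a rate is required only for $\phi=\Aa f$. If $\norm{\phi-\Pp_{\Ff_N}\phi}_\Ff=\mathcal O(N^{-\alpha})$ for every $\phi\in\Ff$, then $\norm{\mathrm{Id}-\Pp_{\Ff_N}}\to0$ by the uniform boundedness principle. This forces $\Ff$ to be finite-dimensional.
\end{observation}

\section{Conclusion}

We have derived the order of convergence of EDMD, gEDMD, and related methods from one identity, \eqref{identity}, and the concentration of one covariance matrix. Working with the residual removes the perturbation analysis of the inverse Gram matrix. Stacking it with the basis makes every random summand positive semidefinite, which is what permits the elementary argument in the appendix. The results of \cite{LLLK} on noisy measurements and on eigenpairs are separate theorems and have not been considered here.

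\begin{thebibliography}{99}\setlength{\itemsep}{0ex}
\bibitem{WKR} M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley. A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. \emph{J. Nonlinear Sci.}, 25:1307--1346, 2015.
\bibitem{gEDMD} S. Klus, F. N\"uske, S. Peitz, J.-H. Niemann, C. Clementi, and C. Sch\"utte. Data-driven approximation of the Koopman generator: Model reduction, system identification, and control. \emph{Physica D}, 406:132416, 2020.
\bibitem{KM} M. Korda and I. Mezi\'c. On convergence of extended dynamic mode decomposition to the Koopman operator. \emph{J. Nonlinear Sci.}, 28:687--710, 2018.
\bibitem{Nuske} F. N\"uske, S. Peitz, F. Philipp, M. Schaller, and K. Worthmann. Finite-data error bounds for Koopman-based prediction and control. \emph{J. Nonlinear Sci.}, 33, 2023.
\bibitem{ZZ} C. Zhang and E. Zuazua. A quantitative analysis of Koopman operator methods for system identification and predictions. \emph{C. R. M\'ecanique}, 351(S1):721--751, 2023.
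\bibitem{Philipp} F.~M. Philipp, M. Schaller, S. Boshoff, S. Peitz, F. N\"uske, and K. Worthmann. Variance representations and convergence rates for data-driven approximations of Koopman operators. \emph{Physica D}, 492:135223, 2026.
\bibitem{Fassler} D. Fassler, R. Morris, J. Bramburger, and S. Brugiapaglia. Finite-data error bounds for approximating the Koopman operator: Sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817, 2026.
\bibitem{LLLK} L. Llamazares-Elias, S. Llamazares-Elias, J. Latz, and S. Klus. Data-driven approximation of Koopman operators and generators: Convergence rates and error bounds. arXiv:2405.00539, 2024. Numbering refers to the revised version.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{CDL} A. Cohen, M.~A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13:819--834, 2013.
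\bibitem{Sarlos} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{Proc. 47th IEEE FOCS}, 143--152, 2006.
\bibitem{CNW} M.~B. Cohen, J. Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. arXiv:1507.02268, 2015.
\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.
\bibitem{Mackey} L. Mackey, M.~I. Jordan, R.~Y. Chen, B. Farrell, and J.~A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.}, 42:906--945, 2014.
\bibitem{Nesterov} Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. \emph{Math. Program.}, 110:245--259, 2007.
\bibitem{CDST} Y. Carmon, J.~C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. arXiv:1903.02675, 2019.
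\end{thebibliography}

\appendix

\section{Concentration of a sample covariance}\label{concentration}

We first show that, inside a trace exponential, a random positive semidefinite summand can be replaced by a multiple of its mean.

\begin{lemma}[Replacement]\label{replacement}
Let $\bm Y$ be a fixed Hermitian matrix and $\bm X$ a random Hermitian matrix with $\bm 0\preccurlyeq\bm X\preccurlyeq\bm I$. Then, for every $\theta\in\mathbb R$,
\[
\E\tr \exp(\bm Y+\theta\bm X)\leq\tr \exp\big(\bm Y+(e^\theta-1)\E\bm X\big).
\]
\end{lemma}

\begin{proof}
For the moment, let $\bm X$ be any Hermitian matrix, and put $\bm W:=\bm Y+s\bm X$ and $\varphi(s):=\tr e^{\bm W}$. Duhamel's formula $\frac{\mathrm d}{\mathrm ds}e^{\bm W}=\int_0^1e^{q\bm W}\bm Xe^{(1-q)\bm W}\,\mathrm dq$ gives
\[
\varphi'(s)=\tr(\bm Xe^{\bm W}),\qquad \varphi''(s)=\sum_{i,j}\abs{X_{ij}}^2\int_0^1e^{q\lambda_j+(1-q)\lambda_i}\,\mathrm dq.
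\]
Here, $\lambda_i$ are the eigenvalues of $\bm W$, and $X_{ij}$ are the entries of $\bm X$ in a corresponding orthonormal eigenbasis. By convexity of the exponential, the integral is at most $(e^{\lambda_i}+e^{\lambda_j})/2$. Therefore,
\begin{equation}\label{hessian}
0\leq\varphi''(s)\leq\tr(\bm X^2e^{\bm W}).
\end{equation}
If $\bm 0\preccurlyeq\bm X\preccurlyeq\bm I$, then $\bm X^2\preccurlyeq\bm X$, so $\varphi''\leq\varphi'$ and $e^{-s}\varphi'(s)$ is nonincreasing. Thus $\varphi'(s)\leq e^s\varphi'(0)$ for $s\geq0$, with the reverse inequality for $s\leq0$. Integrating from $0$ to $\theta$ gives, for either sign of $\theta$,
\[
\varphi(\theta)\leq\varphi(0)+(e^\theta-1)\varphi'(0).
\]
Taking expectations and writing $\bm D:=(e^\theta-1)\E\bm X$, we obtain
\[
\E\tr e^{\bm Y+\theta\bm X}\leq\tr e^{\bm Y}+\tr(\bm De^{\bm Y})\leq\tr e^{\bm Y+\bm D}.
\]
The last step holds because $s\mapsto\tr e^{\bm Y+s\bm D}$ is convex by \eqref{hessian} and so lies above its tangent at $0$.
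\end{proof}

\begin{corollary}[Concentration of the covariance]\label{covariance}
Let $\bm z_1,\dots,\bm z_M$ be i.i.d.\ random vectors in $\C^d$ with $\abs{\bm z_m}^2\leq b$ and $\bm Z:=\E[\bm z_m\bm z_m^\dagger]\preccurlyeq\sigma\bm I$, where $b,\sigma>0$. Then, for every $\eta>0$,
\[
\Prob\bigg[\Big\lVert\frac1M\sum_{m=1}^M\bm z_m\bm z_m^\dagger-\bm Z\Big\rVert\geq\eta\bigg]\leq2d\exp\Big(-\frac{M\eta^2}{2b(\sigma+\eta/3)}\Big).
\]
\end{corollary}

\begin{proof}
Let $\bm S:=\sum_m(\bm z_m\bm z_m^\dagger-\bm Z)/b$. We apply Lemma~\ref{replacement} to $\bm X=\bm z_m\bm z_m^\dagger/b$ for $m=1,\dots,M$ in turn, each time conditioning on the remaining samples. For all real $\theta$, this gives
\[
\E\tr e^{\theta\bm S}\leq\tr\exp\Big(\frac Mb(e^\theta-1-\theta)\bm Z\Big)\leq d\exp\Big(\frac {M\sigma}b(e^\theta-1-\theta)\Big).
\]
Now fix $\theta:=\eta/(\sigma+\eta/3)\in(0,3)$. Since $k!\geq2\cdot3^{k-2}$ for $k\geq2$,
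\[
\sigma(e^{\pm\theta}-1\mp\theta)\leq\frac{\sigma\theta^2}{2(1-\theta/3)}=\frac{\theta\eta}2.
\]
Finally, $e^{\theta\norm{\bm S}}\leq\tr e^{\theta\bm S}+\tr e^{-\theta\bm S}$, so Markov's inequality yields
\[
\Prob\big[\norm{\bm S}\geq M\eta/b\big]\leq e^{-M\theta\eta/b}\cdot2d\,e^{M\theta\eta/(2b)}=2d\,e^{-M\theta\eta/(2b)},
\]
which is the stated bound.
\end{proof}

\end{document}
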